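# An Elementary Proof of Hara's Dominance Theorems for a Normal Covariance Matrix under Stein's Loss

Claude

*Autonomous unpublished manuscript*

**Summary**

For the normal MANOVA model with a nonsingular Wishart matrix, Hara gave conditions under which the Stein–Dey–Srinivasan estimator of the covariance matrix is improved, under Stein's loss, by a shrinkage that depends on the sample means. His proof rests on a matrix inequality of Sinha and Ghosh. We prove his theorems under the same conditions without that inequality. We split the trace of the Wishart matrix into the contributions of single observations. Row operations then reduce each contribution to a problem in one real variable, which one integration by parts settles.

*Key words and phrases:* Entropy loss, inadmissibility, MANOVA, minimax estimation, random orthogonal transformation, truncated estimator.

*AMS subject classifications:* primary 62H12; secondary 62C15, 62C20.

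## 1 Introduction

Suppose that we observe independent

$$X_i\sim \mathrm N_p(\mu_i,\Sigma)\quad(i=1,\dots,k),\qquad S\sim \mathrm W_p(n,\Sigma),\qquad n\ge p,\ k\ge1. \tag{1}$$

Put $X=(X_1,\dots,X_k)$ and $M=(\mu_1,\dots,\mu_k)$. The matrix $M$ is unknown, and the positive definite matrix $\Sigma$ is to be estimated under Stein's loss

$$L(\delta,\Sigma)=\operatorname{tr}\delta\Sigma^{-1}-\log|\delta\Sigma^{-1}|-p. \tag{2}$$

We say that one estimator *dominates* another if its risk is no larger at any $(M,\Sigma)$.

James and Stein[3] found a minimax estimator with smaller risk than the unbiased estimator $S/n$. Write $S=H\operatorname{diag}(\lambda_i)H'$, with $H$ orthogonal and $\lambda_1\ge\dots\ge\lambda_p$. A further improvement, due to Stein and to Dey and Srinivasan[1], is

$$\delta^{DS}=H\operatorname{diag}(\lambda_i/d_i)H',\qquad d_i=n+p+1-2i. \tag{3}$$

Sheena and Takemura[6] improved on (3) in turn by restoring the order of its eigenvalues. All these estimators have finite risk, and none of them uses $X$.

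The use of $X$ began with Stein[8] for $p=1$, and Sinha and Ghosh[7] carried it over to the model (1). Hara[2] joined the two lines of work. Let $\lambda^*=(\lambda_1^*,\dots,\lambda_p^*)$ be the ordered eigenvalues of $S^{-1}XX'$, and let $\bar\lambda^*$ be their average. His Theorems 2.1 and 2.2 give conditions under which a shrinkage depending on $\lambda^*$ improves $\delta^{DS}$. The difficulty in both is the bound

$$\mathrm E[\operatorname{tr}S\Sigma^{-1}\mid\lambda^*]\ \ge\ (n+k)\sum_{i=1}^p\frac1{1+\lambda_i^*}. \tag{4}$$

Hara obtains it by introducing a random square root $W$ of the standardized Wishart matrix, specified by a density in $p^2$ variables. He then quotes Lemma 4 of [7], which bounds the matrix $\mathrm E[W'W\mid W^{-1}\Sigma^{-1/2}X]$ from below.

Kubokawa and Srivastava[4] later gave another construction of minimax estimators that use $X$. Kubokawa and Tsai[5] and Tsukuma and Kubokawa[9] derived truncated improvements from the Stein–Haff identity, which is integration by parts for the Wishart distribution. (We rely on the summaries of these three papers, and on [2] for the lemma of [7]; we have not compared their proofs with ours line by line.)

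The purpose of this paper is to prove (4), and with it Hara's theorems, directly from the definition of $S$ as a sum of squares and products. The proof needs no Wishart density, matrix square root, Jacobian of a matrix transformation or Stein–Haff identity. The only conditional density to be computed is that of one real variable.

Several ingredients are borrowed. The rotation and projection are the classical device for finding the distribution of Hotelling's $T^2$; see Wijsman[10]. The one-variable problem to which they lead is essentially that of Stein[8], and we finish it by the sign pairing familiar from positive-part estimators of a normal mean. The elementary bounds on the loss differences are Hara's. What we believe to be new is the reduction of (4) to Stein's problem, one observation at a time.

Section 2 proves (4) and the two main theorems. Section 3 treats the order-preserving estimators. Theorems and corollaries are numbered as in [2].

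## 2 Dominance over the Stein–Dey–Srinivasan Estimator

Throughout, put

$$m=n+k,\qquad N=n+p-1.$$

**Lemma 2.1** *In the model (1), inequality (4) holds almost surely. It is almost surely strict when $M\ne0$.*

(Proof)

By a linear change of coordinates we may take $\Sigma=I_p$. Write $S=YY'$, where the columns $Y_1,\dots,Y_n$ of $Y$ are independent $\mathrm N_p(0,I_p)$ vectors, independent of $X$. Let $Z=(Y,X)$, a $p\times m$ matrix, and let $h_j=Y_j'(ZZ')^{-1}Y_j$. Then

$$\operatorname{tr}S=\sum_{j=1}^n\|Y_j\|^2,\qquad \sum_{i=1}^p\frac1{1+\lambda_i^*}=\operatorname{tr}\,(S+XX')^{-1}S=\sum_{j=1}^nh_j .$$

By symmetry in $j$, it is enough to show that

$$\mathrm E\big[\,\|Y_1\|^2-mh_1\mid\lambda^*\big]\ge0. \tag{5}$$

Both $h_1$ and $\lambda^*$ are unchanged by row operations $Z\to AZ$ with $A$ nonsingular.

Write $Y_1=ru$, where $u$ is uniform on the unit sphere and $r$ is independent of $u$, with density proportional to $|r|^{p-1}e^{-r^2/2}$ on the whole real line. (Take polar coordinates and multiply both factors by one independent random sign.) Condition on $u$ and reduce $Z$ in two steps:

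$$Z\ \longrightarrow\ \begin{pmatrix}r&z'\\0&B\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}1&v'\\0&B\end{pmatrix}. \tag{6}$$

The first step is multiplication by an orthogonal matrix that depends only on $u$ and has first row $u'$. The entries of $z$ and $B$ are therefore independent normal variables of variance one, independent of $r$.

For the second step, condition also on $B$, which has rank $p-1$ almost surely. Let $w$ be the orthogonal projection of $z$ on $\ker B$, a space of dimension $m-p$. (For $p=1$, $B$ is empty and $w=z$.) In this space $w$ is normal with identity covariance and some mean $\theta$, and it is independent of $r$. Since $(z-w)'$ is a combination of the rows of $B$, a row operation replaces $z$ by $w$. Dividing the first row by $r$ gives (6), with $v=w/r$.

The last matrix in (6) shows that $\lambda^*$ is a function of $(B,v)$. Its first row is orthogonal to the others, so it also shows that

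$$h_1=\frac1{1+\|v\|^2}.$$

Given $(u,B)$, the density of $(r,w)$ is proportional to $|r|^{p-1}\exp(-r^2/2-\|w-\theta\|^2/2)$. Substitute $w=rv$, so that $dw=|r|^{m-p}dv$. The density of $r$ given $(u,B,v)$ is then

$$f(r)=C\,|r|^{m-1}\exp\Big(-\frac{r^2}{2h_1}+cr\Big),\qquad c=\theta'v,$$

where $C>0$ does not depend on $r$. Integrate $\frac{d}{dr}\{rf(r)\}=(m-r^2/h_1+cr)f(r)$ over the line, and pair $r$ with $-r$. This gives

$$\frac{\mathrm E[r^2\mid u,B,v]}{h_1}-m=\int_{-\infty}^\infty cr\,f(r)\,dr=2C\int_0^\infty cr\sinh(cr)\,r^{m-1}e^{-r^2/(2h_1)}\,dr\ \ge\ 0. \tag{7}$$

Since $r^2=\|Y_1\|^2$, multiplying by $h_1$ and taking the expectation given $\lambda^*$ proves (5).

Finally, let $M\ne0$. Then $\mathrm E[z'\mid u]=(0,u'M)$ is almost surely nonzero. It almost surely lies outside the row space of $B$, because $B$ has a density given $u$ and has fewer rows than columns. Hence $\theta\neq0$ and $c\neq0$ almost surely, and (7) is strict. □

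Now let $\phi=\phi(\lambda^*)$ be a measurable function with $0<\phi\le1$, and define the integrable random variable

$$G=\frac{1-\phi}{N}\Big(\operatorname{tr}S\Sigma^{-1}-\frac{pm}{1+\bar\lambda^*}\Big).$$

By convexity, $\sum_i(1+\lambda_i^*)^{-1}\ge p/(1+\bar\lambda^*)$. Lemma 2.1 therefore gives

$$\mathrm E\,G\ge0,\quad\text{with strict inequality if } M\ne0 \text{ and } \mathrm P(\phi<1)>0. \tag{8}$$

It remains to check that each of Hara's estimators lowers the loss by at least $G$.

His first class is $\delta_1^\phi=\phi\,\delta^{DS}$, and his condition (12) can be written as

$$-N\log\phi\le\frac{m(1-\phi)}{1+\bar\lambda^*}. \tag{9}$$

Since $d_i\le N$, we have $\delta^{DS}\ge S/N$ in the positive semidefinite order. Under (9), therefore,

$$\begin{aligned}L(\delta_1^\phi,\Sigma)-L(\delta^{DS},\Sigma)&=-(1-\phi)\operatorname{tr}\delta^{DS}\Sigma^{-1}-p\log\phi\\&\le-\frac{1-\phi}{N}\operatorname{tr}S\Sigma^{-1}-p\log\phi\ \le\ -G.\end{aligned} \tag{10}$$

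Together with (8), this proves the first theorem.

**Theorem 2.1** *Let $0<\phi(\lambda^*)\le1$ satisfy (9). Then $\delta_1^\phi$ dominates $\delta^{DS}$. Unless $\phi=1$ almost surely, its risk is strictly smaller whenever $M\ne0$.*

For $\nu>0$, put

$$\phi_\nu=\min\Big(1,\ \frac{\nu(1+\bar\lambda^*)}{m}\Big).$$

The inequality $-\log t\le(1-t)/t$ gives

$$-\nu\log\phi_\nu\le\frac{m(1-\phi_\nu)}{1+\bar\lambda^*}. \tag{11}$$

Since $\bar\lambda^*$ is arbitrarily small with positive probability, $\mathrm P(\phi_\nu<1)>0$ whenever $\nu<m$. For $\nu=N$ this means $k\ge p$.

**Corollary 2.1** *For $k\ge p$, the estimator $\delta^{TR1}=\phi_N\,\delta^{DS}$ dominates $\delta^{DS}$, with strictly smaller risk whenever $M\neq0$.*

Hara's second class, defined by his equation (13), is

$$\delta_2^\phi=\delta^{DS}-\frac{1-\phi}{N}\,S=H\operatorname{diag}\Big\{\frac{\lambda_i}{d_i}(1-\alpha_i+\alpha_i\phi)\Big\}H',\qquad\alpha_i=\frac{d_i}{N}.$$

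His condition (16) can be written as

$$-n\log\phi\le\frac{m(1-\phi)}{1+\bar\lambda^*}. \tag{12}$$

Here $0<\alpha_i\le1$ and $\sum_i\alpha_i=np/N$. By concavity, $\log(1-\alpha_i+\alpha_i\phi)\ge\alpha_i\log\phi$. Under (12), therefore,

$$\begin{aligned}L(\delta_2^\phi,\Sigma)-L(\delta^{DS},\Sigma)&=-\frac{1-\phi}{N}\operatorname{tr}S\Sigma^{-1}-\sum_{i=1}^p\log(1-\alpha_i+\alpha_i\phi)\\&\le-\frac{1-\phi}{N}\operatorname{tr}S\Sigma^{-1}-\frac{np}{N}\log\phi\ \le\ -G.\end{aligned}$$

Another use of (8) proves the second theorem, and (11) with $\nu=n$ gives its corollary.

**Theorem 2.2** *Let $0<\phi(\lambda^*)\le1$ satisfy (12). Then $\delta_2^\phi$ dominates $\delta^{DS}$. Unless $\phi=1$ almost surely, its risk is strictly smaller whenever $M\ne0$.*

**Corollary 2.2** *For all $k\ge1$ and $n\ge p$, the estimator $\delta^{TR2}=\delta^{DS}-(1-\phi_n)S/N$ dominates $\delta^{DS}$, with strictly smaller risk whenever $M\ne0$.*

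Since $\delta^{DS}$ is minimax, so are all the estimators in these statements.

## 3 Inadmissibility of the Order-Preserving Estimators

The two estimators of Sheena and Takemura[6] have the form $H\operatorname{diag}(\psi_i)H'$. For $\delta^{OS}$, the sequence $(\psi_i)$ is the decreasing rearrangement of $(\lambda_i/d_i)$. For $\delta^{IR}$, it is the nonincreasing sequence nearest to $(\lambda_i/d_i)$ in Euclidean distance.

The only property of $\delta^{DS}$ used in (10) was $\delta^{DS}\ge S/N$. Hara observed that these two estimators share it. We include a short proof.

**Lemma 3.1** *We have $\delta^{OS}\ge S/N$ and $\delta^{IR}\ge S/N$.*

(Proof)

Put $a_i=\lambda_i/d_i$ and $b_i=\lambda_i/N$. Then $a_i\ge b_i$ and $(b_i)$ is nonincreasing. We must show that $\psi_i\ge b_i$.

For $\delta^{OS}$, each of $a_1,\dots,a_i$ is at least $b_i$, and hence so is the $i$th largest of the $a_j$.

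For $\delta^{IR}$, the sequence $(\max(\psi_i,b_i))$ is nonincreasing. If $\psi_i<b_i$ for some $i$, it would be strictly nearer to $(a_i)$ than $(\psi_i)$ is, a contradiction. □

Thus (10) holds with either estimator in place of $\delta^{DS}$, and (8) gives the remaining results of [2].

**Theorem 3.1** *Let $0<\phi(\lambda^*)\le1$ satisfy (9). Then $\phi\,\delta^{OS}$ dominates $\delta^{OS}$, and $\phi\,\delta^{IR}$ dominates $\delta^{IR}$. Unless $\phi=1$ almost surely, both improvements are strict whenever $M\ne0$.*

**Corollary 3.1** *For $k\ge p$, the estimators $\delta^{OS}$ and $\delta^{IR}$ are inadmissible. They are improved by $\delta^{TR3}=\phi_N\,\delta^{OS}$ and $\delta^{TR4}=\phi_N\,\delta^{IR}$, respectively.*
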